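# On the best overcomplete dictionary for a signal density, and a Zador-type law for its error

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning seeks $k$ atoms in $\mathbb R^n$ whose $L$-term combinations approximate a family of signals with the least mean squared error. For K-Means, Zador's theorem gives the least error as the codebook grows. We prove a counterpart for the K-SVD objective.

Fix $L<n$ and any signal density with a finite second moment. As $k\to\infty$, the least error multiplied by $\binom kL^{2/(n-L)}$ is asymptotically confined between two explicit multiples of the value of a variational problem over densities of atoms. The two bounds differ by the factor $\Gamma(2+\frac2{n-L})$, which is 0.07 dB for $n=64$ and $L=10$. The lower bound places no restriction on the dictionary or the coefficients. The upper bound is approached by independent random atoms. The same bounds hold for the least training error on $N\gg k\log k$ independent examples.

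We estimate the variational problem for centered Gaussian and log-concave signals. We also consider a large generating dictionary that obeys the spark condition, with uniformly distributed supports, coefficients and weak noise. There, nearly optimal dictionaries of sufficiently larger size consist almost entirely of near copies of the true atoms, with no upper limit on that size.

*Keywords:* Dictionary learning; K-SVD; K-Means; Vector quantization; Zador's theorem; Sparse representation; Uniqueness

## 1. Introduction

Let $b\in\mathbb R^n$ be a random signal, and let $A$ be a dictionary, that is, an $n\times k$ matrix whose unit columns are called atoms. For a sparsity $L<n$, put
$$e(b,A)=\min_{\|x\|_0\le L}\|b-Ax\|,\qquad D(A)=\mathbb E\,e(b,A)^2,\qquad D_k=\inf_A D(A).\tag{1}$$
Given $N$ examples as the columns of a matrix $B$, the K-SVD algorithm aims at the empirical version,
$$\widehat D_k=\inf_{A,X}\ \frac1N\|B-AX\|_F^2\quad\text{subject to }\|x_i\|_0\le L\text{ for all }i.\tag{2}$$

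Aharon, Elad and Bruckstein [1] asked for the best dictionary for a given family of signals. They proved uniqueness for exact sparse combinations over a dictionary of known size, under spark, richness and non-degeneracy conditions. They also presented K-SVD as an extension of K-Means. Their experiments, however, use image patches, for which no exact factorization is expected and $k$ is the user's choice. In that situation one wants to know how small $D_k$ is, how it depends on the signal distribution, and where the atoms should go.

For K-Means with a large codebook, Zador's theorem answers these questions. Its proof is local, since a codeword serves only the signals near it. A dictionary is different. Its $\binom kL$ subspaces are tied to only $k$ atoms, each atom serves signals far from itself, and nearly dependent atoms may be combined with arbitrarily large coefficients. Sections 2 and 3 review what is known on both sides.

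In Section 4 we prove the main result. For fixed $L<n$ and every signal density with a finite second moment,
$$\frac{n-L}{n-L+2}\,Z-o(1)\ \le\ \binom kL^{2/(n-L)}D_k\ \le\ \Gamma\Big(1+\frac2{n-L}\Big)Z+o(1).$$
Here $Z$ is the infimum of an explicit functional of a probability density on the sphere. The two constants are those of Zador's bounds for K-Means in dimension $n-L$. Atoms drawn independently from a nearly minimizing density approach the upper bound. Thus, up to the stated factor, designing a large dictionary amounts to choosing one density.

Section 5 transfers the bounds to (2) when $N/(k\log k)\to\infty$. Section 6 gives two applications. The first expresses $Z$ through the covariance spectrum for centered log-concave signals, up to absolute constants, when $L\ge2$ and $n-L\ge4$. The second returns to uniqueness in a specific noisy sparse model, where nearly optimal oversized dictionaries retrieve most of the generating atoms however large $k$ is.

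*Note:* The bounds are for exact minimization in (1) and (2). We make no claim about the running time of sparse coding or the convergence of the K-SVD iteration.

## 2. Prior art—Vector quantization

### 2.1. Preliminaries

Throughout,
$$r=n-L,\qquad M=\binom kL.$$
The unit sphere is $\mathbb S$, and densities on it refer to the uniform probability measure $du$. The volume of the unit ball of $\mathbb R^m$ is $V_m$, and $E^\varepsilon$ is the closed $\varepsilon$-neighborhood of a set $E$. A *tuple* consists of $L$ atoms. The *spark* of a dictionary is the least number of linearly dependent atoms. The letter $C$ denotes a constant that may change from line to line.

Let $W$ be an $L$-dimensional subspace, let $u$ be uniform on $\mathbb S$, and put $\rho=\operatorname{dist}(u,W)$. The unit vector $\bar u\in W$ nearest to $u$ is uniform on $W\cap\mathbb S$, is independent of $\rho$, and satisfies $\|u-\bar u\|\le2\rho$. Since $\rho^2$ has the Beta$(r/2,L/2)$ law,
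$$\mathbb P(\rho\le\varepsilon)\sim\kappa\,\varepsilon^r\quad(\varepsilon\to0),\qquad \kappa=\frac{\Gamma(n/2)}{\Gamma(L/2)\,\Gamma(r/2+1)}.\tag{3}$$

We use two standard tools.

*Poisson approximation* [4]. Let $I_\alpha$ be finitely many indicators, each independent of the family of those outside a neighborhood of $\alpha$. Let $\mu=\sum\mathbb EI_\alpha$. Then $|\mathbb P(\sum I_\alpha=0)-e^{-\mu}|$ is at most the sum of $\mathbb EI_\alpha\,\mathbb EI_\beta$ over ordered neighboring pairs, plus the sum of $\mathbb EI_\alpha I_\beta$ over such pairs with $\alpha\ne\beta$.

*Semialgebraic families* [5]. In a fixed semialgebraic family, the witnesses of an existential condition can be chosen as semialgebraic functions of the point and the parameters. Such functions are $C^1$ near almost every point of their domain. On a line, each set of the family is a union of boundedly many points and intervals, and each function satisfies a nontrivial polynomial equation of bounded degree. These bounds do not depend on the parameters.

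### 2.2. Theoretical results

**Theorem 1** (see [2,3]). *Let $b$ have a density $f$ on $\mathbb R^m$ and a finite moment of some order greater than two. As $K\to\infty$, the least mean squared distance from $b$ to a set of $K$ points is*
$$(q_m+o(1))\,(V_mK)^{-2/m}\Big(\int f^{m/(m+2)}\Big)^{1+2/m},$$
*where $q_m$ depends only on $m$ and $\frac m{m+2}\le q_m\le\Gamma(1+\frac2m)$.*

The lower bound on $q_m$ comes from counting balls, and the upper bound from random codebooks. Stages 1 and 2 of our proof adapt these two ideas of Zador.

## 3. Prior art—Seeking the best dictionary

One line of work assumes a generating dictionary. The uniqueness theorem of [1] was strengthened by Hillar and Sommer [6], and by Garfinkle and Hillar [7], who allow noise and a limited overestimate of the size. Sulam, You and Zhu [8] bound the distance from the true atoms to an oversized learned dictionary. Peng, Kleinberg and Garg [9] treat undersized dictionaries under a restricted isometry condition.

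A second line, closer to ours, uses no generating dictionary. Akçakaya and Tarokh [10] and Mulayoff and Michaeli [11] relate redundancy to error for isotropic or worst-case signals, with lower bounds obtained by counting neighborhoods of subspaces. Related volume estimates appear in [12,13]. The exponent $2L/(n-L)$ is implicit in this counting, and we do not claim it as new. Sparse regression codes [14] attain the rate-distortion function of a white Gaussian source with random dictionaries as $n\to\infty$. Scaling laws for sparse autoencoders are modeled in [15], under the assumption that each atom serves a single feature.

Generalization bounds for $L$-sparse dictionary learning are given in [16,17], for dictionaries that obey a coherence or conditioning constraint.

To our knowledge, no earlier result determines how the optimal error depends on a general signal density when $L\ge2$.

## 4. The error of the best dictionary

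We assume the following:

1. *Dimensions:* The integers $1\le L<n$ are fixed, and $k\to\infty$.
2. *Density:* The signal $b$ has a density on $\mathbb R^n$.
3. *Energy:* $\mathbb E\|b\|^2<\infty$.

There is then an integrable $F\ge0$ on $\mathbb S$ such that $\mathbb E[\|b\|^2\varphi(b/\|b\|)]=\int\varphi F\,du$ for all bounded measurable $\varphi$. In particular, $D(A)=\int e(u,A)^2F\,du$.

Draw $a_1,\dots,a_L$ independently from a probability density $\nu$ on $\mathbb S$, and then draw a uniform unit vector from their span. For $\nu=1$ this vector is uniform on $\mathbb S$. In that case, let $\pi_u$ be the conditional law of the atoms given that the vector equals $u$, in the version that commutes with orthogonal maps. For general $\nu$ the vector has density
$$\lambda_\nu(u)=\int\nu(a_1)\cdots\nu(a_L)\,d\pi_u.\tag{4}$$
Note that $\|\lambda_\nu-\lambda_{\nu'}\|_1\le L\|\nu-\nu'\|_1$. Define
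$$J(\nu)=\int F\,(\kappa\lambda_\nu)^{-2/r}\,du,\qquad Z=\inf_\nu J(\nu),\tag{5}$$
where the infimum is over continuous, strictly positive probability densities. Hölder's inequality and the choice $\nu=1$ give
$$0<\Big(\int F^{r/(r+2)}du\Big)^{1+2/r}\le\kappa^{2/r}Z\le\mathbb E\|b\|^2.\tag{6}$$

**Theorem 2.** *Under the above assumptions,*
$$\frac r{r+2}\,Z\ \le\ \liminf_{k\to\infty}M^{2/r}D_k\ \le\ \limsup_{k\to\infty}M^{2/r}D_k\ \le\ \Gamma\Big(1+\frac2r\Big)Z.\tag{7}$$
*Moreover, if the atoms of $A$ are drawn independently from a continuous positive density $\nu$, then $M^{2/r}\,\mathbb E D(A)\to\Gamma(1+2/r)\,J(\nu)$.*

**Proof.** Stage 1 treats random dictionaries, which gives the upper bound. Stage 2 bounds the error of any sequence of dictionaries in terms of the limiting distribution of its subspaces.

The difficulty is that this limit need not come from the limiting distribution of the atoms. For example, let $v_1,\dots,v_L$ sum to zero and span a space $V$ of dimension $L-1$. As $\delta\to0$, the vectors $v_i+\delta h_i$ forget the $h_i$. Their span, however, tends to $V+\operatorname{span}(\sum h_i)$ whenever $\sum h_i\notin V$. Such collapses can occur at many scales at once. Stages 3–5 show that they cannot improve on the infimum in (5).

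### Stage 1: Drawing the atoms at random

Fix $u\in\mathbb S$. First take $L$ uniform atoms, with span $W$. Let $O$ be the plane rotation that takes $\bar u$ to $u$. Given $\rho$, the subspace $OW$ contains $u$, and its law is invariant under the orthogonal maps that fix $u$. It is therefore uniform among the $L$-dimensional subspaces containing $u$.

The law of the atoms given their span commutes with rotations, so $(Oa_i)$ has law $\pi_u$ given $\rho$. Since $\|O-I\|\le2\rho$, the law of the atoms given $\rho\le\varepsilon$ tends to $\pi_u$ as $\varepsilon\to0$. Weighting by $\prod\nu(a_i)$ and using (3), we obtain for atoms drawn from $\nu$
$$\mathbb P(\operatorname{dist}(u,W)\le\varepsilon)\sim\kappa\lambda_\nu(u)\,\varepsilon^r.\tag{8}$$

Now draw $k$ atoms, fix $t>0$, and put $\varepsilon=(t/M)^{1/r}$. Call a tuple a *hit* if its span is within $\varepsilon$ of $u$. By (8), the expected number of hits tends to $t\kappa\lambda_\nu(u)$.

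Call a linearly independent tuple *proper* if the span of any $L-1$ of its atoms is at distance greater than $\beta$ from $u$. Proper tuples form an open set whose $\pi_u$-measure tends to one as $\beta\to0$. Hence the limit superior of the expected number of improper hits tends to zero with $\beta$.

Given $L-1$ atoms, the last one completes a proper hit with probability at most $C(\varepsilon/\beta)^r$. Indeed, project onto the orthogonal complement of the given atoms, which has dimension $r+1$. There the last atom must make an angle at most $\arcsin(\varepsilon/\beta)$ with the line through the projection of $u$.

Thus, for fixed $t$ and $\beta$, two distinct tuples are both proper hits with probability $O(M^{-2})$. There are $O(k^{2L-1})$ overlapping pairs, so the Poisson approximation applies to the proper hits with error $O(1/k)$. Letting $k\to\infty$ and then $\beta\to0$ gives
$$\mathbb P\big(M\,e(u,A)^r>t\big)\to\exp(-t\kappa\lambda_\nu(u)).\tag{9}$$

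To pass to expectations, note that for uniform atoms the law of $e(u,A)$ does not depend on $u$. Also, $\nu$ is a mixture with a uniform component of positive weight. So by (9) there is a $C\ge1$ such that, for all $u$ and $j\ge1$, the error with $j$ random atoms exceeds $Cj^{-L/r}$ with probability at most $1/2$. Splitting the atoms into $q$ independent groups gives
$$\mathbb P\big(e(u,A)>C\lfloor k/q\rfloor^{-L/r}\big)\le2^{-q}\qquad(1\le q\le k).$$
Since $e(u,A)\le1$, every moment of $M^{1/r}e(u,A)$ is bounded uniformly in $u$ and $k$. By (9),
$$M^{2/r}\,\mathbb E\,e(u,A)^2\to\Gamma(1+2/r)(\kappa\lambda_\nu(u))^{-2/r}.$$
Dominated convergence proves the last assertion of the theorem, and with it the upper bound.

### Stage 2: Counting neighborhoods of subspaces

Let $A_k$ be any dictionaries with $k$ atoms, along a sequence $k\to\infty$. The function $D$ is upper semicontinuous, so a small perturbation lets us assume that all tuples are linearly independent.

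Let $\Lambda_k$ be the average, over the $M$ tuples, of the uniform measure on the unit sphere of the span. Pass to a subsequence on which $\Lambda_k\to\Lambda$ weakly. Let $\lambda$ be the density of the absolutely continuous part of $\Lambda$.

Fix $t>0$ and put $\varepsilon=(t/M)^{1/r}$. For closed $E\subset\mathbb S$, the union bound and the independence of $\rho$ and $\bar u$ give
$$\int_E\mathbf 1\{e(u,A_k)\le\varepsilon\}\,du\le M\,\mathbb P(\rho\le\varepsilon)\,\Lambda_k(E^{2\varepsilon}).$$
The right side has limit superior at most $t\kappa\Lambda(E)$. Every weak-* limit of these indicators in $L^\infty$ is therefore at most $\min(1,t\kappa\lambda)$. Consequently,
$$\liminf_k\int F\,\mathbf 1\{Me(u,A_k)^r>t\}\,du\ge\int F\,(1-t\kappa\lambda)_+\,du.$$
Integrating against $d(t^{2/r})$ and using Fatou's lemma yields
$$\liminf_k M^{2/r}D(A_k)\ge\frac r{r+2}\int F\,(\kappa\lambda)^{-2/r}du.\tag{10}$$

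We will show that for every $\eta>0$ there is a probability density $\nu$ with
$$\int(\lambda-\lambda_\nu)_+\,du\le6\eta.\tag{11}$$
This suffices. By (11) and approximation in $L^1$, there are continuous densities $\nu^{(j)}$ with $\min(\lambda,\lambda_{\nu^{(j)}})\to\lambda$ in $L^1$. For $0<s<1$, formula (4) gives
$$\lambda_{(1-s)\nu^{(j)}+s}\ge(1-s)^L\lambda_{\nu^{(j)}}+s^L.$$
Dominated convergence then gives $Z\le(1-s)^{-2L/r}\int F(\kappa\lambda)^{-2/r}du$. Letting $s\to0$ and using (10) proves the lower bound.

To prepare for (11), spread each atom of $A_k$ uniformly over a cap so small that the span of every tuple moves by at most $1/k$. Let $\nu_k$ be the average of these $k$ densities. Among $L$ independent draws, a cap is repeated with probability $O(1/k)$. Hence $\lambda_{\nu_k}du\to\Lambda$ weakly.

Fix $\eta$. In the remaining stages, $C$ depends only on $n$, $L$ and $\eta$.

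### Stage 3: Choosing a norm at each atom

We first decide how far an atom may be moved without disturbing most of its subspaces. For invertible matrices $H_1,\dots,H_T$ and $a\in\mathbb S$, define
$$\|v\|_a^2=\sum_{s=1}^T\frac{\|H_sv\|^2}{\|H_sa\|^2}=\|Q_a^{-1}v\|^2,$$
with $Q_a$ symmetric and positive definite. Call a linearly independent tuple $(a_1,\dots,a_L)$ *tame* if
$$\|v_1\wedge\dots\wedge v_L\|\le2n^{L/2}\,\|a_1\wedge\dots\wedge a_L\|\prod_i\|v_i\|_{a_i}\quad\text{for all }v_1,\dots,v_L.\tag{12}$$

**Claim 1.** *There is a $T=T(n,L,\eta)$ such that, for every density on $\mathbb S$, the matrices $H_s$ can be chosen to make $L$ independent atoms tame with probability at least $1-\eta$.*

We use the radial isotropic position of Tyler [18] and Forster [19]. If $a$ has a density on $\mathbb S$, then for some invertible $H$ the vector $z=Ha/\|Ha\|$ satisfies $\mathbb Ezz^T=I/n$.

For completeness, choose $\beta\in(0,1)$ with $\mathbb P(|\langle a,v\rangle|<\beta)\le1/(2n)$ for all unit $v$. If $\det H=1$, the least singular value of $H$ is at least $\|H\|^{1-n}$, and so $\mathbb E\log\|Ha\|\ge\frac12\log\|H\|+\log\beta$. This function of $H$ thus attains its minimum on $\det H=1$, and stationarity there is the stated identity.

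Now condition the tuple on a product set $S_1\times\dots\times S_L$ of positive probability. Put each factor in radial isotropic position, $z_i=H_ia_i/\|H_ia_i\|$, and consider the multilinear map
$$\Omega(z)=H_1^{-1}z_1\wedge\dots\wedge H_L^{-1}z_L.$$
Let $\|\Omega\|$ be its Hilbert–Schmidt norm. Then $\|\Omega(z)\|\le\|\Omega\|$, while independence gives $\mathbb E\|\Omega(z)\|^2=n^{-L}\|\Omega\|^2$. Hence the event $\|\Omega(z)\|^2\ge\frac12n^{-L}\|\Omega\|^2$ has conditional probability at least $\frac12n^{-L}$.

Partition $\mathbb S$ into boundedly many sets of diameter at most $n^{-L/2}/(5L)$, and split each $S_i$ according to the position of $z_i$. On every product cell that meets the above event, $\|\Omega(z)\|\ge\frac12n^{-L/2}\|\Omega\|$ throughout. On such a cell,
$$\|v_1\wedge\dots\wedge v_L\|\le\|\Omega\|\prod_i\|H_iv_i\|\le2n^{L/2}\|a_1\wedge\dots\wedge a_L\|\prod_i\frac{\|H_iv_i\|}{\|H_ia_i\|}.$$
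So (12) holds there once these $L$ matrices are on the list.

Start from $\mathbb S^L$ and repeat the construction on every remaining cell, as in geometric regularity lemmas [20]. After $j$ rounds the remaining probability is at most $(1-\frac12n^{-L})^j$. The number of matrices used is bounded in terms of $n$, $L$ and $j$. This proves Claim 1.

### Stage 4: Discarding the signals that cannot be moved

Next we show that the permitted motions are large enough, outside a set of small volume. Choose $R$ so that a standard Gaussian vector in $\mathbb R^n$ has norm above $R$ with probability at most $\eta$.

For $\gamma>0$, let $\mathcal R$ be the set of $w\in[-R,R]^n$ for which there are unit vectors $a_1,\dots,a_L,\xi$ and scalars $y_i$ with
$$w=\sum_iy_ia_i,\qquad \xi\perp a_i,\qquad|y_i|\,\|Q_{a_i}\xi\|\le\gamma\quad\text{for all }i.\tag{13}$$

**Claim 2.** *For $0\le\varepsilon\le1$ we have $\operatorname{vol}(\mathcal R^\varepsilon)\le C(\gamma+\varepsilon)$, whatever the matrices $H_1,\dots,H_T$ are.*

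This is a quantitative Sard statement, in the spirit of [21]. We begin with one variable. For $h$ in a fixed semialgebraic family and $K>0$, we show that
$$\operatorname{length}\{t:|h'(t)|>K|h(t)|\}\le C/K.\tag{14}$$
Apart from finitely many points, this set consists of boundedly many intervals on which $h$ is $C^1$ and nonzero and $\log|h|$ is monotone. Take a subinterval of length $l$ and rescale it to $[0,1]$, so that $|(\log|h|)'|>Kl$.

The function satisfies a nontrivial equation $\sum_jp_j(t)h^j=0$ of bounded degree. Some subinterval $I$ of length $1/C$ lies at distance at least $1/C$ from all complex roots of the nonzero $p_j$. On $I$, each $\log|p_j|$ varies by at most $C$. At every point of $I$, the two largest terms of the equation agree in modulus within a bounded factor. So $\log|h|$ stays within $C$ of one of boundedly many constants. Its range on $I$ has length at least $Kl/C$, and therefore $Kl\le C$. This proves (14).

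The sets $\mathcal R$ form a semialgebraic family with parameters $H_s$ and $\gamma$. Choose the witnesses in (13) semialgebraically. Near almost every $w\in\mathcal R$ they are defined and $C^1$. Differentiate $w=\sum y_ia_i$ in the direction $\xi=\xi(w)$ and take the inner product with $\xi$:
$$1=\sum_iy_i\langle\xi,\partial_\xi a_i\rangle\le\gamma\sum_i\|\partial_\xi a_i\|_{a_i}.$$

Let $h$ range over the $nLT$ coordinates of the vectors $H_sa_i(w)$, and put $K=1/(2\gamma L\sqrt{nT})$. If $|\partial_ph|\le K|h|$ for all $h$ and all coordinate directions $p$, the right side is at most $1/2$, which is impossible. So almost every point of $\mathcal R$ satisfies $|\partial_ph|>K|h|$ for some $h$ and $p$. By (14) and Fubini's theorem, $\operatorname{vol}(\mathcal R)\le C\gamma$.

Finally, thicken $\mathcal R$ by $\varepsilon$ along one axis at a time. At each step every line in that direction meets the set in boundedly many intervals, so the volume grows by at most $C\varepsilon$. This proves Claim 2.

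### Stage 5: Spreading the atoms

Apply Claim 1 to $\nu_k$, and let $\mathcal R_k$ be the corresponding set of Claim 2. Let $a_1,\dots,a_L$ be drawn from $\nu_k$, and let $\zeta,g_0,\dots,g_L$ be standard Gaussian vectors, all independent. Write $g=(g_0,\dots,g_L)$. Let $P(g)$ be the orthogonal projector onto the span of the vectors $a_i+Q_{a_i}g_i$, and put
$$\Psi(g)=P(g)(\zeta+g_0),\qquad w=\Psi(0),\qquad w'=\Psi(\delta g).$$

Let $\nu_{k,\delta}$ be the density of the direction of $a_1+\delta Q_{a_1}g_1$. The vector $\zeta+\delta g_0$ is isotropic and independent of the projector, so the direction of $w'$ has density $\lambda_{\nu_{k,\delta}}$.

Likewise, $w$ has direction density $\lambda_{\nu_k}$ and an independent $\chi_L$-distributed length. Its law therefore converges weakly. The absolutely continuous part $\tilde\lambda$ of the limit projects radially onto $\lambda$. Fix $\gamma>0$ so small that $\tilde\lambda$ has mass at most $\eta$ on every set of volume at most $C\gamma$, with $C$ from Claim 2.

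Call $(a_1,\dots,a_L,\zeta)$ *good* if the tuple is tame, $\|\zeta\|\le R$, and $w\notin\mathcal R_k$. In that case $\Psi$ has two properties, uniformly in $k$.

*It has bounded $C^2$ norm on a fixed ball about zero.* By (12) and $\|a\|_a=\sqrt T$, the polynomial
$$\omega(g)=\frac{\bigwedge_i(a_i+Q_{a_i}g_i)}{\|\bigwedge_ia_i\|}$$
has bounded coefficients, and $\|\omega(0)\|=1$. The projector is determined from it by $\|Pv\|^2=\|v\|^2-\|v\wedge\omega\|^2/\|\omega\|^2$.

*Its derivative $K$ at zero is uniformly surjective.* Let $W$ be the span of the $a_i$, and write $w=\sum y_ia_i$. The derivative of the projector satisfies $\dot Pa_i=(I-P)Q_{a_i}g_i$ and $(I-P)\dot P(I-P)=0$. Hence, for unit $\xi\perp W$,
$$\langle\xi,Kg\rangle=\sum_iy_i\langle Q_{a_i}\xi,g_i\rangle.$$
Since $w\notin\mathcal R_k$, this gives $\|K^T\xi\|>\gamma$. The block of $K$ acting on $g_0$ gives $\|K^Tv\|\ge\|P(0)v\|$ for all $v$. Together with $\|K\|\le C$, these inequalities confine $K$ to a compact set of surjective matrices.

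If a sequence of maps converges in $C^1$ on compact sets to a linear surjection, the images of a Gaussian vector converge in total variation. To see this, append the projection onto the kernel and change variables on large balls.

By compactness, there are therefore surjective matrices $K_1,\dots,K_m$ and a $\delta_0>0$, independent of $k$, with the following property. Each good outcome has an index $j$ such that, for all $\delta\le\delta_0$, the conditional law of $w'$ is within $\eta$ of that of $w+\delta K_jg$ in total variation norm. Let $\varphi_{j,\delta}$ be the Gaussian density of $\delta K_jg$. Let $\mu_{k,j}$ be the law of $w$ restricted to the good outcomes of index $j$. Then the law of $w'$ dominates
$$\sum_j\mu_{k,j}*\varphi_{j,\delta}\tag{15}$$
up to an error of mass $\eta$.

The law of $w$ is the sum of the $\mu_{k,j}$, a measure of mass at most $2\eta$, and a measure carried by $\mathcal R_k$. Pass to a subsequence on which all of these converge weakly, with $\mu_{k,j}\to\mu_j$, and on which the closures of $\mathcal R_k$ converge in the Hausdorff metric. By Claim 2 the limit set has volume at most $C\gamma$. Writing $f_j$ for the density of the absolutely continuous part of $\mu_j$, we get
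$$\Big\|\tilde\lambda-\sum_jf_j\Big\|_1\le3\eta.$$

Choose $\delta\le\delta_0$ with $\sum_j\|f_j*\varphi_{j,\delta}-f_j\|_1\le\eta$. Then choose $k$ with $\sum_j\|(\mu_{k,j}-\mu_j)*\varphi_{j,\delta}\|_1\le\eta$, which is possible by Scheffé's lemma. By (15), the law of $w'$ dominates $\tilde\lambda$ up to an error of mass $6\eta$. Radial projection gives (11) with $\nu=\nu_{k,\delta}$. □

The ratio of the two bounds in (7) is $\Gamma(2+2/r)$, for every signal density. For $n=64$ and $L=10$, the parameters of the experiments in [1], it is about $1.016$.

The gap can also be measured in atoms. By log-convexity, $\Gamma(2+2/r)^{r/2}\le\sqrt6$. Hence, for any $\alpha>6^{1/(2L)}$ there is a density $\nu$ such that $\lceil\alpha k\rceil$ independent atoms have smaller expected error than every dictionary of $k$ atoms, for all large $k$.

## 5. The K-SVD objective

The number of subspaces is of order $k^L$, but far fewer examples suffice for the law to appear.

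**Theorem 3.** *Under the assumptions of Section 4, let the columns of $B$ be $N$ independent copies of $b$, with $N/(k\log k)\to\infty$. For every $\eta>0$, with probability tending to one,*
$$\frac r{r+2}Z-\eta\le M^{2/r}\widehat D_k\le\Gamma\Big(1+\frac2r\Big)Z+\eta.$$

**Proof.** Put $Y=M^{2/r}e(b/\|b\|,A)^2$ and $\psi_T(b,A)=\|b\|^2\min(Y,T)$.

Whether $e(b/\|b\|,A)>s$ and $\|b\|>s'$ is decided by the signs of $O(k^L)$ polynomials of bounded degree in $(A,s,s')$, formed from Gram determinants. A class defined by $q$ polynomials of degree $d$ in $p$ parameters has VC dimension $O(p\log(qd))$ [22]. Here this is $O(k\log k)$, so the empirical frequencies of these events converge uniformly in probability.

Integrating over $s$ and $s'$ shows that, for fixed $T$, the empirical mean of $\psi_T$ minus its expectation tends to zero in probability, uniformly in $A$. The contribution of large $\|b\|$ is controlled by $\mathbb E\|b\|^2<\infty$.

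Stage 2 uses only the events $\{Y>s\}$ with $s$ fixed. The lower bound of Theorem 2 therefore also holds for $\mathbb E\psi_{T_k}(b,A_k)$ whenever $T_k\to\infty$. A diagonal argument gives a fixed $T$ with
$$\liminf_k\inf_A\mathbb E\psi_T\ge\frac r{r+2}Z-\frac\eta2.$$
This proves the lower bound.

For the upper bound, apply Markov's inequality to the random dictionaries of Stage 1. For large $k$ this gives deterministic dictionaries with $\mathbb E\|b\|^2Y\le\Gamma(1+2/r)Z+\eta/2$ and $\mathbb E\|b\|^2Y^2\le C$. For them, $\mathbb E(\|b\|^2Y-\psi_T)\le C/T$. Apply Markov's inequality to the empirical mean of this remainder, and let $T\to\infty$. □

Since $\widehat D_k=0$ for $N\le k$, the condition on $N$ is optimal up to the logarithm.

## 6. Applications to signal models

### Gaussian and log-concave signals

For rotation-invariant signals, (6) gives $Z=\kappa^{-2/r}\mathbb E\|b\|^2$. More generally, let $b$ be centered, with covariance $\Sigma$ and eigenvalues $s_1\ge\dots\ge s_n>0$. Put
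$$G=(s_{L+1}\cdots s_n)^{1/r}.$$

**Theorem 4.** *Let $L\ge2$.*

(i) *If $b$ is log-concave and $r\ge4$, then $C^{-1}rG\le Z\le C\,rG$, with an absolute constant $C$.*

(ii) *If $b$ is Gaussian, $r\ge2$, and $\nu_b$ is the density of $b/\|b\|$, then*
$$(L/n)^{L/r}\,rG\le Z\le J(\nu_b)\le(2n)^{2/r}\,nG.$$

**Proof.** Let $f$ be the density of $b$. For the span $W$ of $L$ atoms drawn from $\nu$, put
$$\ell(b)=\lim_{\varepsilon\to0}\varepsilon^{-r}\mathbb P(\operatorname{dist}(b,W)\le\varepsilon).$$
By (8), $J(\nu)=\mathbb E\,\ell(b)^{-2/r}$. For $h\ge0$, Fatou's lemma gives
$$\int h\,\ell\le V_r\sup_{W,z}\int_{z+W}h,\qquad\text{where }V_r\le(2\pi e/r)^{r/2}.\tag{16}$$

*Lower bounds.* By the slicing theorem of Klartag and Lehec [23], in its equivalent form for densities [24], a log-concave density on $\mathbb R^m$ with covariance $\Sigma'$ is at most $C^m(\det\Sigma')^{-1/2}$. By eigenvalue interlacing, every $r$-dimensional marginal density of $b$ is then at most $C^rG^{-r/2}$. Taking $h=f$ in (16) gives $J(\nu)\ge(\mathbb E\ell)^{-2/r}\ge rG/C$.

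For Gaussian $b$, take $h(b)=\exp(-\frac L{2n}b^T\Sigma^{-1}b)$. Its integral over any $z+W$ is at most $(2\pi n/L)^{L/2}(s_1\cdots s_L)^{1/2}$. By Jensen's inequality and (16),
$$\mathbb E\log\ell\le\log\int h\ell+\mathbb E\log\frac fh\le\frac L2\log\frac nL-\frac r2\log(rG).$$
Now use $J(\nu)\ge\exp(-\frac2r\mathbb E\log\ell)$.

*Upper bounds.* In an eigenbasis write $b=\Sigma^{1/2}(v,w)$, with $v\in\mathbb R^L$ and $w\in\mathbb R^r$. Take as atoms the directions of $\Sigma^{1/2}(g,\beta g')$, where $g,g'$ are independent standard Gaussian vectors and $\beta>0$.

In the coordinates $(v,w)$, the point of $W$ with first block $v$ has second block $\beta U'U^{-1}v$, where $U$ and $U'$ are independent standard Gaussian matrices. The norm $\|U^{-1}v\|$ is distributed as $\|v\|$ divided by the modulus of a standard normal variable. So this second block has the $r$-dimensional Cauchy law of scale $s=\beta\|v\|$. The distance from $b$ to this point bounds its distance to $W$, and hence
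$$\ell(b)\ge V_rG^{-r/2}\,\frac{\Gamma(\frac{r+1}2)}{\pi^{(r+1)/2}}\,\frac s{(s^2+\|w\|^2)^{(r+1)/2}}.$$
Using $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, we obtain
$$J(\nu)\le G\Big(\frac{\pi(r+1)}2\Big)^{1/r}\,\mathbb E\big[(s^2+\|w\|^2)^{1+1/r}s^{-2/r}\big].\tag{17}$$

For (ii) take $\beta=1$, so that $\nu=\nu_b$. The ratio $\|(v,w)\|/\|v\|$ is independent of $\|(v,w)\|$, and its mean is at most $\sqrt{\pi n/2}$ because $L\ge2$. By Jensen's inequality, the expectation in (17) is at most $n(\pi n/2)^{1/r}$.

For (i) take $\beta^2=r/L$, and put $X_1=\|v\|^2/L$ and $X_2=\|w\|^2/r$. The expectation in (17) is at most
$$r\,\big(\mathbb E(X_1+X_2)^{2+2/r}\big)^{1/2}\big(\mathbb EX_1^{-2/r}\big)^{1/2}.$$
The first moment here is bounded by Borell's inequality, $(\mathbb E\|y\|^p)^{1/p}\le Cp\,\mathbb E\|y\|$ for log-concave $y$ [24]. The second is bounded because the density estimate gives $\mathbb P(X_1\le t^2)\le(Ct)^L$, while $L\ge2$ and $2/r\le1/2$. □

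Keeping $L$ principal components leaves an error equal to $r$ times the arithmetic mean of the discarded eigenvalues. Under (i), and up to absolute constants, the best large dictionary replaces this by the geometric mean and divides by $\binom kL^{2/r}$.

As $L/n\to0$, the bounds in (ii) meet, and so do those in (7). For Gaussian signals, normalized random examples then form an asymptotically optimal dictionary, the limit $k\to\infty$ being taken first.

### Retrieving a dictionary of unknown size

We finally add noise to the setting of [1]. Let $A_0$ have $k_0$ atoms and spark greater than $2L$, and let
$$b=A_0x+\tau g.$$
The support $S$ of $x$ is a uniform $L$-subset, the nonzero entries are uniform on $[-2,-1]\cup[1,2]$, and $g$ is uniform in the unit ball, all independently.

Given $\delta>0$, call a learned atom a *copy* of a true atom if it is within $\delta$ of it up to sign. Call a tuple *correct* for $b$ if it consists of one copy of each atom in $S$.

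**Theorem 5.** *Fix $n>L\ge2$ and $0<\eta<1$. There are $k_*$ and $\theta>0$ with the following property. Let $k_0\ge k_*$, and let $\tau>0$ be small enough in terms of $A_0$, $L$, $\delta$ and $\eta$. Then for every $k\ge k_*k_0$, the error $D_k$ is comparable to $\tau^2(k_0/k)^{2L/r}$, with constants depending only on $n$ and $L$. Every $A$ with $k$ atoms and $D(A)\le(1+\theta)D_k$ satisfies:*

(i) *all but at most $\eta k$ of its atoms are copies of true atoms;*

(ii) *with probability at least $1-\eta$, every best tuple for $b$ is correct.*

**Proof.** Put $\varepsilon=\tau(k_0/k)^{L/r}$. Here $C$ depends only on $n$ and $L$, and $o(1)$ refers to $\tau\to0$, uniformly in $k$ and $A$. If a tuple is linearly dependent, enlarge its span to a fixed subspace of dimension $L$. We may decrease $\delta$, since that only strengthens the conclusions.

*Counting tuples.* Let $U_S$ be the span of the true atoms in $S$. The spark condition gives $\bigcap U_S=U_{\bigcap S}$ for every family of supports, which is the fact behind the intersection step of [1].

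Say that a unit vector is *near* $S$ if it is within $\delta'$ of $U_S$. Say that an $L$-dimensional subspace is *aligned* with $S$ if all its unit vectors are near $S$. For small $\delta$, and then small $\delta'$, we have the following:

- The supports that a unit vector is near share an index, and share two indices unless the vector is a copy.
- A copy of atom $j$ is near $S$ only if $j\in S$, and it is a copy of no other atom.
- No subspace is aligned with two supports.

Every $r$-dimensional marginal of the noise has density at most $C\tau^{-r}$. So, given $x$, a fixed subspace $W$ is within $t\varepsilon$ of $b$ with probability at most $Ct^r(k_0/k)^L$. This event also requires $\operatorname{dist}(A_0x,W)\le(1+t)\tau$, which has probability $o(1)$ given $S$ when $W$ is not aligned with $S$. For fixed $t$, all unaligned tuples together thus contribute $o(1)$.

Consider a class of tuples, possibly depending on $S$, of which $n_S$ are aligned with $S$. Since $\min(1,z)\le z^{1/L}$, some tuple of the class is within $t\varepsilon$ of $b$ with probability at most
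$$Ct^{r/L}\,\frac{k_0}k\,\mathbb E\,n_S^{1/L}+o(1).\tag{18}$$

Let $k_S$ count the atoms near $S$, and let $k_S'$ count those among them that are not copies. Then $\mathbb Ek_S\le Lk/k_0$ and $\mathbb Ek'_S\le L^2k/k_0^2$. For the class of all tuples, $n_S\le k_S^L$.

An aligned incorrect tuple is of one of two kinds.

- It contains an atom that is not a copy. There are at most $k_S'k_S^{L-1}$ such tuples.
- It consists of copies of atoms in some $S'\subset S$ with $|S'|=L-1$. If these atoms have $m_{S'}$ copies in all, they form at most $m_{S'}^L$ tuples. Each is aligned with at most one of the $k_0-L+1$ supports containing $S'$, and $\mathbb Em_{S'}\le Lk/k_0$.

For both kinds, Hölder's inequality gives $\mathbb En_S^{1/L}\le C(k/k_0)k_0^{-1/L}$. Therefore (18) yields
$$\mathbb P(e(b,A)\le t\varepsilon)\le Ct^{r/L}+o(1),\tag{19}$$
$$\mathbb P(\text{an incorrect tuple is within }t\varepsilon\text{ of }b)\le Ct^{r/L}k_0^{-1/L}+o(1).\tag{20}$$
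By (19) there is a $t_0=t_0(n,L)>0$ with $\mathbb P(e(b,A)>2t_0\varepsilon)\ge1/2$. In particular, $D_k\ge2t_0^2\varepsilon^2$.

*A reserve dictionary.* We use multistage quantization [25]. Choosing a largest minor of a basis of $U_S$ gives a set $E$ of $r$ coordinates such that the projection onto $\mathbb R^E$ along $U_S$ has norm at most $C$. For small $\tau$ we can thus write $b=A_0x'+\tau z$, where $z\in\mathbb R^E$, $\|z\|\le C$, and $x'$ is supported on $S$ with $\frac12\le|x'_j|\le3$.

For $0<s\le1$, let $A_{\rm res}$ consist of the directions of $a+\tau h$. Here $a$ is any true atom, $E$ is any set of $r$ coordinates, $1\le i\le L$, and
$$h\in s^i(\mathbb Z^E+\zeta_{E,i}),\qquad\|h\|\le C_1s^{i-1}.$$
The shifts $\zeta_{E,i}$ are independent and uniform in $[0,1]^E$, and $C_1=C_1(n,L)$ is large.

Start from the residual $z$. At step $i$, divide it by the $i$-th nonzero coefficient of $x'$, round to the grid of level $i$, and subtract that coefficient times the rounded vector. After $L$ steps the residual is uniform on a centered cube of side at most $3s^L$.

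The number of atoms is at most $Ck_0s^{-r}$. Choose $s$ to make this bound equal to $\eta k$, which is possible for large $k_*$. Then, for every signal,
$$e(b,A_{\rm res})\le T\varepsilon\ \text{ always},\qquad\mathbb P\big(e(b,A_{\rm res})\le t_0\varepsilon\mid b\big)\ge p,$$
where $T=C\eta^{-L/r}$ and $p=p(n,L,\eta)>0$. The same construction with $k$ in place of $\eta k$ gives $D_k\le C\varepsilon^2$. Taking $\theta\le1$, Markov's inequality and (20) prove (ii) for large $k_*$.

*Replacing the other atoms.* Suppose that more than $\eta k$ atoms of $A$ are not copies. Replace them by $A_{\rm res}$, and call the result $A'$. Outside the event in (20) with $t=T$, we have
$$e(b,A')\le\min\{e(b,A),e(b,A_{\rm res})\}.$$
On that event, $e(b,A')\le T\varepsilon$. Averaging over the shifts gives
$$D_k\le D(A)-\tfrac32pt_0^2\varepsilon^2+T^2\varepsilon^2\big(CT^{r/L}k_0^{-1/L}+o(1)\big).$$
For large $k_*$ and small $\tau$, this gives $D(A)\ge D_k+pt_0^2\varepsilon^2$. Since $D_k\le C\varepsilon^2$, it contradicts $D(A)\le(1+\theta)D_k$ for small $\theta$. This proves (i). □

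The noise is essential for (i). Without it, any atoms can be appended to $A_0$ at no cost. With it, surplus atoms have a task, and they perform it best next to the true atoms, where they serve the most supports.

## 7. Conclusions

For fixed $L<n$ and any signal density of finite energy, we have determined the asymptotic error of the best dictionary within the factor $\Gamma(2+2/(n-L))$. The dependence on the signals is given by the variational problem (5), and independent atoms are optimal within that factor. In the noisy sparse model of Theorem 5, most of the generating dictionary is identified by nearly optimal dictionaries with no upper limit on their size.

We have not proved that $M^{2/r}D_k$ converges for $L\ge2$, nor that (5) has a unique minimizer. Theorem 2 also gives no rate of convergence, so it does not say how large $k$ must be for its bounds to apply to a given family of signals.

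## References

[1] M. Aharon, M. Elad, A.M. Bruckstein, On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them, Linear Algebra Appl. 416 (2006) 48–67.

[2] P.L. Zador, Asymptotic quantization error of continuous signals and the quantization dimension, IEEE Trans. Inform. Theory 28 (1982) 139–149.

[3] S. Graf, H. Luschgy, Foundations of Quantization for Probability Distributions, Lecture Notes in Math. 1730, Springer, 2000.

[4] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, Ann. Probab. 17 (1989) 9–25.

[5] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[6] C.J. Hillar, F.T. Sommer, When can dictionary learning uniquely recover sparse data from subsamples?, IEEE Trans. Inform. Theory 61 (2015); arXiv:1106.3616.

[7] C.J. Garfinkle, C.J. Hillar, On the uniqueness and stability of dictionaries for sparse representation of noisy signals, IEEE Trans. Signal Process. 67 (2019); arXiv:1606.06997.

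[8] J. Sulam, C. You, Z. Zhu, Recovery and generalization in over-realized dictionary learning, J. Mach. Learn. Res. 23 (2022).

[9] K. Peng, J. Kleinberg, N. Garg, A testable theory of atomic features, arXiv:2610.05794, 2026.

[10] M. Akçakaya, V. Tarokh, A frame construction and a universal distortion bound for sparse representations, IEEE Trans. Signal Process. 56 (2008) 2443–2450.

[11] R. Mulayoff, T. Michaeli, On the minimal overcompleteness allowing universal sparse representation, IEEE Trans. Inform. Theory 65 (2019); arXiv:1804.04897.

[12] F. Malgouyres, M. Nikolova, Average performance of the sparsest approximation using a general dictionary, arXiv:0803.0524, 2008.

[13] S.A. Dalili, M. Mahdavi, Subspace-aware sparse autoencoders for effective mechanistic interpretability, arXiv:2606.06333, 2026.

[14] R. Venkataramanan, A. Joseph, S. Tatikonda, Lossy compression via sparse linear regression: performance under minimum-distance encoding, IEEE Trans. Inform. Theory 60 (2014) 3254–3264.

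[15] E.J. Michaud, L. Gorton, T. McGrath, Understanding sparse autoencoder scaling in the presence of feature manifolds, arXiv:2509.02565, 2025.

[16] D. Vainsencher, S. Mannor, A.M. Bruckstein, The sample complexity of dictionary learning, J. Mach. Learn. Res. 12 (2011) 3259–3281.

[17] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, M. Seibert, Sample complexity of dictionary learning and other matrix factorizations, IEEE Trans. Inform. Theory 61 (2015); arXiv:1312.3790.

[18] D.E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Statist. 15 (1987) 234–251.

[19] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

[20] J. Fox, M. Gromov, V. Lafforgue, A. Naor, J. Pach, Overlap properties of geometric expanders, J. Reine Angew. Math. 671 (2012) 49–83.

[21] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.

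[22] P.W. Goldberg, M.R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995) 131–148.

[23] B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025); arXiv:2412.15044.

[24] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, Geometry of Isotropic Convex Bodies, American Mathematical Society, 2014.

[25] A. Gersho, R.M. Gray, Vector Quantization and Signal Compression, Kluwer, 1992.
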